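\documentclass[aps,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Quantum matching with independent templates:\\ local learning and a sharp prophet inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ copies of an unknown input state and $K$ copies of each of $M$ unknown template states. The states are finite dimensional and are drawn independently from known priors. A machine selects a template and earns a score that depends on the input and on that template only, or it declines and earns zero. We compare several kinds of machine, with bounds that do not depend on the dimensions, the priors, $N$ or $K$. For scores in $[0,1]$, any learning measurement entangled across the templates can be replaced by adaptive measurements on one template at a time. With $t$ times as many template copies the loss is at most $t^{-1/2}$, for every $M$. For a learning machine to come within a fixed distance of the fully quantum machine, a factor $O(M)$ suffices, and for small distances a factor $\Omega(M/\log M)$ can be necessary. We then prove a quantum prophet inequality. A machine that meets the templates in a prescribed order, and accepts or rejects each one irrevocably, can always earn $1/4$ of the Bayes optimal score. For real-valued scores the constant $1/4$ is optimal, whereas the classical constant is $1/2$. For nonnegative scores, $M$ successive tests, each acting on the input and one template, earn at least $(3-\sqrt5)/2$ of the optimum.
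\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Bayes optimal decision about a collection of quantum systems is in general made by one measurement on all of them. Such a measurement is hard to find and hard to build, so one wants to know how much is lost by doing something simpler. Quantum template matching \cite{SCJ} is a basic instance: one must select, from a library of templates, the one that best fits an unknown input state.

Sasaki and Carlini \cite{SC} considered templates that are themselves unknown and are supplied as $K$ copies each. Their \emph{semiclassical} machine first measures the templates and then classifies the input according to what it has learned. Their \emph{universal} machine measures everything at once. For two equatorial qubit templates and $K=1$ they found both optima, and the universal machine scored strictly higher. Their discussion leads to three general questions.
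\begin{itemize}
\item[(1)] The templates are a priori independent. What can be gained by a learning measurement that is entangled across them?
\item[(2)] How large can the advantage of the universal machine become?
\item[(3)] Does some machine of simple structure come close to the Bayes optimum?
\end{itemize}

Later work has mostly concerned question (2), for an input that is a copy of one of the templates. Asymptotically optimal qubit classifiers were found in Ref.~\cite{GK}. The advantage vanishes for two uniformly random pure qubits and one input copy \cite{Sentis12}, persists for coherent states \cite{Sentis15}, and disappears on average when very many inputs must be classified \cite{Monras}. For other tasks, forbidding joint measurements or measuring the data first can increase the number of copies exponentially in the number of qubits \cite{ALL,Gyurik}. One might therefore expect the answers to (1)--(3) to deteriorate as the systems grow.

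The purpose of this paper is to show that, in the independent setting of Ref.~\cite{SC}, they do not. For scores in $[0,1]$ and a fixed additive accuracy, entanglement across the templates saves at most a constant factor in the number of copies, however large the library (Theorem~\ref{th:local}). In the same setting, the largest factor that the universal machine can save is $M$, up to a logarithm (Theorem~\ref{th:univ}). For arbitrary bounded scores, when declining is allowed, a single pass through the library retains a quarter of the optimal score, and no larger fraction can be guaranteed (Theorem~\ref{th:prophet}). This is the quantum counterpart of the prophet inequality of Krengel, Sucheston and Garling \cite{KS}, whose constant is $1/2$. Theorems~\ref{th:local} and \ref{th:prophet} are our main results.

The model is as follows. The parameters $f,g_1,\dots,g_M$ are independent, with known priors, and we write $g=(g_1,\dots,g_M)$. The $N$ copies of the input are in a state $\rho_f$ on $\cH_0$. A \emph{block} of $K$ copies of template $i$ is in a state $\sigma_{g_i}$ on $\cH_i$. All spaces are finite dimensional. The states may be mixed, and the family and the prior may depend on $i$.

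Selecting template $i$ earns a bounded real score $s_i(f,g_i)$, for example the fidelity. Declining earns zero. The score may be negative, as when a poor match is penalized or when one counts the gain over a blind guess. A universal machine is a probability operator measure (POM) $\{\Pi_i\}_{i=0}^M$, where outcome $0$ means declining. Its average score is
\begin{equation}\label{score}
\bar S=\sum_{i=1}^M\E\Big\{s_i(f,g_i)\,\tr\big[\Pi_i\,\rho_f\otimes\sigma_g\big]\Big\},
\qquad \sigma_g=\sigma_{g_1}\otimes\cdots\otimes\sigma_{g_M}.
\end{equation}
The maximum is denoted by $\bar S^{\rm QM}(K)$. The number $N$ is the same on both sides of every comparison below. Identity operators are usually suppressed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Semiclassical Matching Machine with Local Learning}\label{sec:local}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

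A semiclassical machine consists of a learning POM $\{\mu_\omega\}$ on all the templates and, for each outcome $\omega$, a classifier POM $\{C_i(\omega)\}$ on $\cH_0$. Let $\bar S^{\rm SC}(K)$ be the supremum of its score. Finitely many outcomes suffice to approach the supremum, since the classifiers can be rounded to a finite net.

We call the learning \emph{local} if every measurement acts on copies of a single template and only classical information passes between measurements. Let $\bar S^{\rm LL}(K)$ be the corresponding supremum.

\begin{theorem}\label{th:local}
If the scores lie in $[0,1]$, then for every $M$ and every positive integer $t$,
\begin{equation}
\bar S^{\rm LL}(tK)\ge\bar S^{\rm SC}(K)-\frac1{\sqrt t}.
\end{equation}
The local machine uses $t$ rounds, and in each round it measures one block of each template.
\end{theorem}

The idea is to run the entangled measurement once for each template, with all the other templates replaced by simulated ones. Run $i$ supplies the $i$th element of a classifier. Elements taken from different runs need not add up to the identity. We shall update the simulated templates by Bayes' rule, which makes the discrepancy a martingale that averages out.

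Fix a semiclassical machine. As the scores are nonnegative, we may assume that it never declines. For given templates its effective classifier is
\begin{equation}
\Gamma_i(g)=\sum_\omega\tr[\mu_\omega\sigma_g]\,C_i(\omega),\qquad \sum_{i=1}^M\Gamma_i(g)=1 .
\end{equation}
Let $\cF_{r-1}$ be the record of all outcomes before round $r$, and put $\sigma_j^{(r)}=\E[\sigma_{g_j}|\cF_{r-1}]$. In round $r$, for each $i$, measure a fresh block of template $i$ with the POM
\begin{equation}\label{localPOM}
\mu^{(r,i)}_\omega=\tr_{\ne i}\Big[\mu_\omega\bigotimes_{j\ne i}\sigma_j^{(r)}\Big],
\end{equation}
where the trace is over the other templates. Call the outcome $\omega_{r,i}$, and set $X_{r,i}=C_i(\omega_{r,i})$.

For a fixed record, the likelihood is $\prod_i\prod_r\tr[\mu^{(r,i)}_{\omega_{r,i}}\sigma_{g_i}]$. This is a product of functions of the individual $g_i$. Hence the templates remain independent given $\cF_{r-1}$, which has two consequences.

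First, Eq.~(\ref{localPOM}) gives
\begin{equation}\label{condunbiased}
\E[X_{r,i}|\cF_{r-1},g_i]=\E[\Gamma_i(g)|\cF_{r-1},g_i].
\end{equation}
Averaging over the record, we see that $X_i=t^{-1}\sum_{r=1}^tX_{r,i}$ satisfies
\begin{equation}\label{unbiased}
\E[X_i|g_i]=\E[\Gamma_i(g)|g_i].
\end{equation}

Second, the matrices $X_{r,1},\dots,X_{r,M}$ are independent given $\cF_{r-1}$. By Eq.~(\ref{condunbiased}) their conditional means add up to $1$. Thus $D_r=\sum_iX_{r,i}-1$ is a martingale difference. Since $0\le X_{r,i}\le1$,
\begin{equation}
\E[D_r^2|\cF_{r-1}]\le\sum_i\E[X_{r,i}^2|\cF_{r-1}]\le\sum_i\E[X_{r,i}|\cF_{r-1}]=1 .
\end{equation}
It is here that the dependence on $M$ drops out. For $T=\sum_iX_i=1+t^{-1}\sum_rD_r$ we obtain
\begin{equation}\label{Tvar}
\E\,T=1,\qquad \E\,(T^{1/2}-1)^2\le\E\,(T-1)^2\le\frac1t .
\end{equation}

The local machine classifies the input with $C_i'=T^{-1/2}X_iT^{-1/2}$. The inverse is taken on the support of $T$, and the projector onto the kernel is added to $C_1'$. Then $\{C'_i\}$ is a POM and $X_i=T^{1/2}C_i'T^{1/2}$.

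It remains to compare the scores. Put $B=\sum_is_i(f,g_i)C_i'-\frac12$, so that $\|B\|\le\frac12$. On random matrices use the positive semidefinite form $\langle Y,Z\rangle=\E\tr[\rho_fY^\dagger Z]$. The local machine earns $\frac12+\langle1,B\rangle$. The input is independent of the templates and of the record. Hence, by Eq.~(\ref{unbiased}) and $\E\,T=1$, the original machine earns
\begin{equation}
\sum_i\E\big\{s_i(f,g_i)\tr[\rho_fX_i]\big\}=\tfrac12+\langle T^{1/2},BT^{1/2}\rangle .
\end{equation}
The same independence and Eq.~(\ref{Tvar}) show that, for this form, $1$ and $T^{1/2}$ have norm one and $T^{1/2}-1$ has norm at most $t^{-1/2}$. By the Cauchy--Schwarz inequality, the two scores differ by
\begin{equation}
\big|\langle T^{1/2}-1,BT^{1/2}\rangle+\langle1,B(T^{1/2}-1)\rangle\big|\le t^{-1/2}.
\end{equation}
This proves Theorem~\ref{th:local}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
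\section{Comparison with the Universal Matching Machine}\label{sec:univ}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A universal machine can also be imitated at a cost independent of the dimension. In contrast to Theorem~\ref{th:local}, the cost must now grow with the library.

\begin{theorem}\label{th:univ}
(a) If the scores lie in $[0,1]$, then for every positive integer $t$,
\begin{equation}
\bar S^{\rm LL}(tK)\ge\bar S^{\rm QM}(K)-\sqrt{\frac M{2t}} .
\end{equation}
(b) For every $M\ge3$ there is a problem with pure states and scores in $\{0,1\}$ such that, for all $t$,
\begin{equation}
\bar S^{\rm SC}(t)\le\bar S^{\rm QM}(1)-\frac16+\frac{2t\ln(2M)}{M-1}.
\end{equation}
\end{theorem}

Part (a) follows quickly from a known fact: the square root measurement has at most twice the optimal mean square error, for all parameters simultaneously \cite{MLW}. Related ideas are used in dimension-free shadow tomography \cite{JHL,Grewal}. We recall the argument.

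Let $\tau_g=\sigma_g^{\otimes t}$ and $\bar\tau=\E\tau_g$. The square root measurement has density $\bar\tau^{-1/2}\tau_{g'}\bar\tau^{-1/2}$ with respect to the prior. It is a product of measurements on the separate templates, and its outcome $g'$ has the same distribution as $g$. Take a bounded real function $a(g)$ and a Hermitian operator $A$, and put $Y=\E[a(g)\tau_g]$. Then
\begin{equation}
\E[a(g)a(g')]=\tr\big[(\bar\tau^{-1/4}Y\bar\tau^{-1/4})^2\big]
\ge2\tr[YA]-\tr\big[(\bar\tau^{1/4}A\bar\tau^{1/4})^2\big]
\ge2\tr[YA]-\tr[\bar\tau A^2].
\end{equation}
Therefore
\begin{equation}\label{srm}
\E\,[a(g)-a(g')]^2\le2\,\E\tr\big[\tau_g(A-a(g))^2\big].
\end{equation}

The local machine obtains $g'$, prepares $\sigma_{g'}$, and runs the optimal universal machine on this state and the true input. Fix $f$, and put $p_i(g)=\tr[\Pi_i\rho_f\otimes\sigma_g]$ and $\bar p_i=\E p_i(g)$. In Eq.~(\ref{srm}) take $a=p_i$, and let $A$ be the average of $\tr_0[\rho_f\Pi_i]$ over the $t$ factors of $\tau_g$. The right side is then at most $2\bar p_i(1-\bar p_i)/t$. The loss in score is at most
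\begin{equation}
\frac12\sum_{i=0}^M\E|p_i(g)-p_i(g')|\le\frac1{\sqrt{2t}}\sum_{i=0}^M\sqrt{\bar p_i(1-\bar p_i)}\le\sqrt{\frac M{2t}} .
\end{equation}
Averaging over $f$ proves (a).

\subsection{Example: Random pure states with $M=d+1$}

For part (b), let $\ket f$ and the $\ket{g_i}$ be uniformly random in $\mathbb C^d$, with $d=M-1$. The score is $1$ if $x=|\langle f|g_i\rangle|^2\ge1/d$, and $0$ otherwise. The prior density of $x$ is $(d-1)(1-x)^{d-2}$, so a blind guess earns $b=(1-1/d)^{d-1}$.

Suppose first that a universal machine knows $f$. It tests one copy of each of the first $d$ templates with $\proj f$ and selects the first that passes. If none passes, it selects the last template. This happens with probability $q=(1-1/d)^d\in[1/4,1/e)$. Passing multiplies the density of $x$ by $d\cdot x$, and integration shows that the expected score becomes $b+q$. The machine thus earns $b+q(1-q)\ge b+3/16$. For large finite $N$ it can estimate $f$ as accurately as needed. We fix $N$ so that $\bar S^{\rm QM}(1)\ge b+1/6$.

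Now take any learning POM on $t$ copies of all the templates. Given its outcome, the marginal posterior density of $g_i$ is proportional to $\bra{g_i}^{\otimes t}\chi_i\ket{g_i}^{\otimes t}$, for some state $\chi_i$ on the symmetric subspace. The normalizing constant is the same for all such states.

Fix $f$. Averaging $\chi_i$ over the unitaries that preserve $\proj f$ does not change the law of $x$. By Schur's lemma the average is a mixture, with weights $\pi_k$, of the maximally mixed states with exactly $k$ copies in $\ket f$. The component $k=0$ multiplies the prior density of $x$ by a constant times $(1-x)^t$. This factor is decreasing, so that component earns at most $b$. The posterior score of template $i$ is therefore at most
\begin{equation}
b+1-\pi_0\le b+\sum_kk\pi_k=b+t\bra f\chi_i^{(1)}\ket f ,
\end{equation}
where $\chi_i^{(1)}$ is the one-copy reduced state.

The prior moments satisfy $\E x^m\le m!/d^m$. By convexity, $\E_f\exp(\frac d2\bra f\chi\ket f)\le2$ for every state $\chi$ on $\mathbb C^d$. Since $f$ is independent of the learning outcome,
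\begin{equation}
\E\max_i\bra f\chi_i^{(1)}\ket f\le\frac2d\ln(2M).
\end{equation}
Even a classifier that is told $f$ earns at most $b+2t\ln(2M)/d$. This proves (b).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One-Pass Matching Machine}\label{sec:onepass}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now allow no additional copies, and drop the argument $K$. A \emph{one-pass} machine holds the input and receives the blocks in the order $1,\dots,M$. It must accept or reject each template for good before it receives the next. Its memory and its operations are otherwise arbitrary.

The POM element $\Lambda_i$ for accepting template $i$ thus acts only on $\cH_0\otimes\cdots\otimes\cH_i$. Conversely, any positive operators of this form with $\sum_i\Lambda_i\le1$ can be realized in one pass. With $T_i=1-\sum_{j\le i}\Lambda_j$, step $i$ uses the Kraus operators $\Lambda_i^{1/2}T_{i-1}^{-1/2}$ and $T_i^{1/2}T_{i-1}^{-1/2}$ on the support of $T_{i-1}$. Let $\bar S^{\rm OP}$ be the best one-pass score.

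Put $\bar\sigma_i=\E\sigma_{g_i}$, and let $\cE_i(A)=\tr_i[\bar\sigma_iA]$ be the average over template $i$. This map is unital and completely positive. It satisfies $\cE_i(YAZ)=Y\cE_i(A)Z$ whenever $Y$ and $Z$ act trivially on $\cH_i$. We write $\cE_{<i}$, $\cE_{\le i}$ and $\cE_{\ne i}$ for averages over the indicated templates.

The \emph{marginals} of a machine are the operators $\Omega_i=\cE_{\ne i}(\Pi_i)$ on $\cH_0\otimes\cH_i$. Given $f$ and $g_i$, template $i$ is selected with probability $\tr[\Omega_i\,\rho_f\otimes\sigma_{g_i}]$. Equation~(\ref{score}) becomes
\begin{equation}\label{twobody}
\bar S=\sum_{i=1}^M\tr[W_i\Omega_i],\qquad W_i=\E\big[s_i(f,g_i)\,\rho_f\otimes\sigma_{g_i}\big].
\end{equation}
The marginals of every machine satisfy
\begin{equation}\label{admissible}
0\le\Omega_i\le1,\qquad\sum_{i=1}^M\bar\Omega_i\le1,\qquad\text{where }\bar\Omega_i=\cE_i(\Omega_i).
\end{equation}
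Let $\bar S^*$ be the maximum of Eq.~(\ref{twobody}) subject only to Eq.~(\ref{admissible}).

\begin{theorem}\label{th:prophet}
(a) For all operators satisfying Eq.~(\ref{admissible}), there is a one-pass machine whose marginals are exactly $\Omega_i/4$. Hence, for all bounded real scores,
\begin{equation}\label{chain}
\tfrac14\bar S^*\le\bar S^{\rm OP}\le\bar S^{\rm QM}\le\bar S^* .
\end{equation}
(b) For every $c>1/4$ there is a problem with $N=K=1$, classical templates and bounded real scores for which $\bar S^{\rm OP}<c\,\bar S^{\rm QM}$.
\end{theorem}

Part (a) says more than the inequality. Apply it to a universal machine that never declines. For every $f$, the one-pass machine then answers with probability $1/4$. When it answers, the input, the selected index and the selected template have exactly the same joint distribution as for the universal machine.

Prescribing marginals is the method of online contention resolution in classical stopping theory \cite{Alaei,FSZ,LS}. There one accepts with the desired probability divided by the probability of not having stopped. Here the unspent part of the identity is an operator that depends on the earlier templates and does not commute with $\Omega_i$, so this division is not available. We instead release the identity gradually and control the average of the \emph{inverse} of the unspent part. This device is adapted from the barrier method of spectral sparsification \cite{BSS}, and especially from its online version \cite{CMP}. A fixed point argument will make the marginals exact, for operators of any rank and for quantum templates.

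We construct $\Lambda_i$ inductively, together with the reserve
\begin{equation}\label{reserve}
R_i=\frac12+\frac12\sum_{j\le i}\bar\Omega_j-\sum_{j\le i}\Lambda_j ,
\end{equation}
in such a way that
\begin{equation}\label{invariant}
R_i>0,\qquad\cE_{\le i}(R_i^{-1})\le2 .
\end{equation}
This holds for $R_0=1/2$. Assume it for $i-1$, and put
\begin{equation}
\Delta=\tfrac12\bar\Omega_i,\qquad Q=R_{i-1}+\Delta,\qquad G=\Omega_i^{1/2}Q^{-1}\Omega_i^{1/2}.
\end{equation}
Since $Q^{-1}\le R_{i-1}^{-1}$, we have $\cE_{<i}(G)\le2\Omega_i\le2$.

Let $Z$ range over the Hermitian operators on $\cH_0\otimes\cH_i$ with $2\le Z\le4$. Choi's inequality states that $\cE(A^{-1})\ge\cE(A)^{-1}$ for $A>0$ and any unital positive map $\cE$ \cite{Choi}. Together with $G\ge0$, it gives
\begin{equation}
(Z+2)^{-1}\le\cE_{<i}\big[(Z+G)^{-1}\big]\le Z^{-1}.
\end{equation}
It follows that the continuous map
\begin{equation}
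Z\longmapsto4+Z-\Big(\cE_{<i}\big[(Z+G)^{-1}\big]\Big)^{-1}
\end{equation}
sends the compact convex set $\{2\le Z\le4\}$ into itself. By Brouwer's theorem it has a fixed point $Z$, and there $\cE_{<i}[(Z+G)^{-1}]=1/4$. Define
\begin{equation}
\Lambda_i=\Omega_i^{1/2}(Z+G)^{-1}\Omega_i^{1/2}.
\end{equation}
This operator is positive, involves no later template, and has marginal $\Omega_i/4$.

We must check Eq.~(\ref{invariant}) for $R_i=Q-\Lambda_i$. The Woodbury identity gives
\begin{equation}
R_i=\Big(Q^{-1}+Q^{-1}\Omega_i^{1/2}Z^{-1}\Omega_i^{1/2}Q^{-1}\Big)^{-1}>0 .
\end{equation}
Now $Z^{-1}\le1/2$, and $Q$ acts trivially on $\cH_i$. Therefore
\begin{equation}
\cE_i(R_i^{-1})\le Q^{-1}+Q^{-1}\Delta Q^{-1}
=R_{i-1}^{-1}-Q^{-1}\Delta R_{i-1}^{-1}\Delta Q^{-1}\le R_{i-1}^{-1}.
\end{equation}
Applying $\cE_{<i}$ completes the induction. Finally, $R_M>0$ and Eq.~(\ref{admissible}) imply $\sum_i\Lambda_i\le1$. This proves (a).

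Part (a) also bears on question (1). Take any semiclassical machine and perform only the first round of Eq.~(\ref{localPOM}), which is a fixed product measurement. The outcomes $\omega_{1,i}$ are independent. Regard them as classical templates. The operators $C_i(\omega_{1,i})$ then satisfy Eq.~(\ref{admissible}), and by Eq.~(\ref{condunbiased}) they reproduce the original score. Hence \emph{a product learning measurement, with no additional copies, earns exactly one quarter of the score of any given entangled one}, for all bounded real scores.

\subsection{Example: A tree of templates}

To prove (b) it is not enough to compare with $\bar S^*$, which need not be attainable. We construct an actual universal machine whose marginals cannot be reproduced in one pass with a factor appreciably above $1/4$.

Fix integers $n,D,L\ge2$. The input space has an orthonormal basis $\ket y$, indexed by the words $y$ of length at most $L$ in the letters $(j,x)$, where $1\le j\le n$ and $1\le x\le D$. We view the words as a tree.

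There is one template $(y,j)$ for each word with $|y|<L$ and each $j$. It is classical: its state is one of $2D$ orthogonal states, with a uniformly random label $(x,\zeta)$, $\zeta=\pm1$. We say that it \emph{points to} the child $y(j,x)$, and we put
\begin{equation}
\ket{a_{y,j}}=\zeta\,\ket{y(j,x)} .
\end{equation}
Templates with longer words arrive first. Those with the same word arrive in order of increasing $j$. Since the templates are classical, we may describe a machine by operators on $\cH_0$ that are functions of the labels.

With $\alpha_j=\sqrt{j/(j+1)}$ and $\beta=1/\sqrt{n+1}$, define
\begin{equation}
\ket{u_{y,j}}=\alpha_j\ket{a_{y,j}}+\beta\ket y,\qquad
\ket{v_{y,j}}=\ket{u_{y,j}}-\sum_{k=j+1}^n\frac{\ket{a_{y,k}}}{\sqrt{k(k+1)}} .
\end{equation}
The identity $\beta^2+\sum_{k=j+1}^n1/[k(k+1)]=1/(j+1)$ shows that $v_{y,1},\dots,v_{y,n}$ are orthonormal. The correction that makes them so involves only \emph{later} templates.

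The universal machine uses $\Pi_{y,j}=\proj{v_{y,j}}$ if no template points to $y$, and $\Pi_{y,j}=0$ otherwise. The vectors used at $y$ lie in the span of $\ket y$ and of those children of $y$ that are pointed to. For distinct words that are not pointed to, these spans are orthogonal. Hence $\sum\Pi_{y,j}\le1$. Averaging over the other labels gives the marginals
\begin{equation}\label{treemarg}
\Omega_{y,j}=q_y\big(\proj{u_{y,j}}+\eta_{y,j}\big),\qquad q_y\ge1-1/D .
\end{equation}
Here $q_y$ is the probability that $y$ is not pointed to. The operator $\eta_{y,j}\ge0$ is supported on the subspace $\mathcal A_{y,j}$ spanned by all $\ket{y(k,x)}$ with $k>j$, which is orthogonal to $u_{y,j}$. The cross terms vanish because of the random signs.

Suppose that a one-pass machine $\{\Lambda_{y,j}\}$ has marginals $c\,\Omega_{y,j}$. A vector in the kernel of an average of positive operators is in the kernel of each of them. So, for all labels, $\Lambda_{y,j}$ is supported on $\mathbb Cu_{y,j}\oplus\mathcal A_{y,j}$.

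We test the inequality $\sum\Lambda_{y,j}\le1$ on a vector $\ket\psi=\sum_y\psi_y\ket y$ that depends on the labels. Its amplitude at the root is $1$. If template $(y,j)$ has label $(x,\zeta)$, then $\psi_{y(j,x)}=\zeta\psi_y/\sqrt n$. All other amplitudes vanish. Each level of the tree has squared norm one, so $\langle\psi|\psi\rangle=L+1$. Moreover,
\begin{equation}
\langle u_{y,j}|\psi\rangle=\psi_y\big(\beta+\alpha_j/\sqrt n\big),
\end{equation}
and the component of $\psi$ in $\mathcal A_{y,j}$ is $\psi_yn^{-1/2}\sum_{k>j}\ket{a_{y,k}}$.

The amplitude $\psi_y$ is determined by templates with shorter words. These arrive after $(y,j)$, and so do the templates $(y,k)$ with $k>j$. Thus $\psi_y$, the family $(a_{y,k})_{k>j}$, and the pair $(\Lambda_{y,j},u_{y,j})$ are mutually independent.

Expand $\E\bra\psi\Lambda_{y,j}\ket\psi$ in the components of $\psi$ along $u_{y,j}$ and in $\mathcal A_{y,j}$. The cross terms vanish because $\E\ket{a_{y,k}}=0$. The term within $\mathcal A_{y,j}$ is nonnegative. The remaining term is fixed by Eq.~(\ref{treemarg}), and we obtain
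\begin{equation}
\E\bra\psi\Lambda_{y,j}\ket\psi\ge c\,q_y\,\E[\psi_y^2]\,\big(\beta+\alpha_j/\sqrt n\big)^2 .
\end{equation}
Summing over all templates gives
\begin{equation}\label{treebound}
L+1\ge c\,\Big(1-\frac1D\Big)\,L\sum_{j=1}^n\big(\beta+\alpha_j/\sqrt n\big)^2 .
\end{equation}
The sum tends to $4$ as $n\to\infty$. For $c>1/4$, Eq.~(\ref{treebound}) therefore fails when $n$, $D$ and $L$ are large.

The marginals of one-pass machines form a compact convex set, and we have shown that $c\,\Omega$ lies outside it. Write $i$ for $(y,j)$ and $g_i$ for its label. By the separation theorem there are Hermitian operators $w_i(g_i)$ such that
\begin{equation}\label{separate}
\max_{\text{one-pass}}\ \sum_i\E\tr[w_i(g_i)\Lambda_i]<c\sum_i\E\tr[w_i(g_i)\Omega_i(g_i)] .
\end{equation}
These operators arise from scores. Let $\ket f$ be uniformly random in $\cH_0$, of dimension $d$. The map
\begin{equation}
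A\longmapsto\E\big[\bra fA\ket f\,\proj f\big]=\frac{A+\tr A}{d(d+1)}
\end{equation}
is a bijection of the Hermitian operators. Choose $A_i(g_i)$ with image $w_i(g_i)$, and put $s_i(f,g_i)=\bra fA_i(g_i)\ket f$. Equation~(\ref{separate}) then gives $\bar S^{\rm OP}<c\,\bar S^{\rm QM}$. This completes the proof of Theorem~\ref{th:prophet}.

\subsection{Nonnegative scores}

The machine of Theorem~\ref{th:prophet} keeps the rejected templates in its memory. If the scores are nonnegative, then $W_i\ge0$ and lower bounds on the marginals suffice. This permits a much simpler machine.

\begin{theorem}\label{th:positive}
Let $c=(3-\sqrt5)/2>0.38$. For nonnegative scores, a score of at least $c\,\bar S^*$ is earned by a one-pass machine that makes one two-outcome test on the input and each template, and discards each rejected template at once. There is, however, a problem with nonnegative scores for which $\bar S^{\rm OP}<\frac12\bar S^{\rm QM}$.
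\end{theorem}

Let $\{\Omega_i\}$ attain $\bar S^*$. Starting from $L_0=1$ on $\cH_0$, define
\begin{equation}\label{tests}
F_i=c\,(L_{i-1}^{-1})^\dagger\,\Omega_i\,L_{i-1}^{-1},\qquad
B_i=\cE_i\big(\sqrt{1-F_i}\big),\qquad L_i=B_iL_{i-1}.
\end{equation}
The constant satisfies $\sqrt5\,c=1-c^2$ and $2c/(1+c)=1-1/\sqrt5$. We claim that
\begin{equation}\label{Lbound}
L_i^\dagger L_i\ge1-\frac{2c}{1+c}\sum_{j\le i}\bar\Omega_j\ge\frac1{\sqrt5}.
\end{equation}
If this holds for $i-1$, then $0\le F_i\le1-c^2$, and so $\sqrt{1-F_i}\ge1-F_i/(1+c)$. Hence
\begin{equation}
B_i^2\ge2B_i-1\ge1-\frac2{1+c}\,\cE_i(F_i).
\end{equation}
Multiplying by $L_{i-1}^\dagger$ on the left and by $L_{i-1}$ on the right proves Eq.~(\ref{Lbound}) for $i$. In particular the recursion is well defined.

At step $i$ the machine measures $\{F_i,1-F_i\}$, with Kraus operator $\sqrt{1-F_i}$ on rejection. Then $\Lambda_i=V^\dagger F_iV$, where $V=\sqrt{1-F_{i-1}}\cdots\sqrt{1-F_1}$. The factors of $V$ involve different templates, so $\cE_{<i}(V)=L_{i-1}$. Expanding $\cE_{<i}[(V-L_{i-1})^\dagger F_i(V-L_{i-1})]\ge0$ gives
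\begin{equation}
\cE_{<i}(\Lambda_i)\ge L_{i-1}^\dagger F_iL_{i-1}=c\,\Omega_i .
\end{equation}
This proves the first assertion.

For the second, take a problem from Theorem~\ref{th:prophet}(b) with $\bar S^{\rm QM}>2\bar S^{\rm OP}$, scaled so that $|s_i|\le1$. Add $1$ to the score of every template. Append a template of constant score $1$, and then a classical template whose label shows a score of $1/\delta$ with probability $\delta$, and $0$ otherwise.

Reaching the last template is worth at most $1$ on average, so a one-pass machine now earns at most $1+\bar S^{\rm OP}$. A universal machine can take the last template whenever its score is $1/\delta$. Otherwise it runs the old optimal strategy, and takes the constant template instead of declining. It earns $1+(1-\delta)(1+\bar S^{\rm QM})$, which exceeds $2(1+\bar S^{\rm OP})$ for small $\delta$. This proves Theorem~\ref{th:positive}.

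%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have compared matching machines for arbitrary independent families of states, without solving any of the Bayes problems. For scores in $[0,1]$ and an additive loss $\epsilon$, entangled learning can be made local with $\lceil\epsilon^{-2}\rceil$ times as many template copies. Replacing the universal machine by a learning machine costs, in the worst case and at fixed small $\epsilon$, a factor between orders $M/\log M$ and $M$. For real scores, deciding in one pass costs exactly a factor of four in the worst case.

The results also bear on the complexity question raised in Ref.~\cite{SC}. The Bayes problem is posed on a space whose dimension is exponential in $M$. The value $\bar S^*$ is that of a semidefinite program with $M$ matrix variables of sizes $\dim\cH_0\dim\cH_i$. For pure qubits these sizes are $(N+1)(K+1)$. By Eq.~(\ref{chain}), this program determines the Bayes optimum within a factor of four. For nonnegative scores, Eq.~(\ref{tests}) turns its solution into an explicit machine by $O(M)$ matrix operations of the same size. We make no claim of efficiency for the machine of Theorem~\ref{th:prophet}.

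Section~\ref{sec:onepass} uses the score only through Eq.~(\ref{twobody}). Its guarantees therefore apply also to identification, where with probability $p_i$ the input consists of copies of template $i$. In that case $W_i=p_i\E[\rho_{g_i}\otimes\sigma_{g_i}]\ge0$. The closest earlier work that we know in the quantum setting concerns sequential decoding \cite{GLM} and the rounding of a relaxation like Eq.~(\ref{admissible}) in channel coding. There Oufkir and Berta \cite{OB} obtain the factor $1-1/e$ when the tests commute, and a dimension-dependent factor in general.

Several questions are not settled here. Theorem~\ref{th:local} limits the advantage of entangled learning, but does not say whether it vanishes in a particular model. We do not know whether its rate $t^{-1/2}$ is optimal, whether adaptivity is needed, or whether it extends to an input correlated with the templates. A logarithm separates the two parts of Theorem~\ref{th:univ}. Finally, the best one-pass constant for nonnegative scores is at least $(3-\sqrt5)/2$ and strictly less than the classical $1/2$, and we have not determined it.

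\end{document}
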